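# Computing optimal mountain passes, and the second eigenvalue of the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding a globally optimal mountain pass of a $\mathcal C^2$ function on a convex subset of $\mathbb R^n$. Suppose the Hessian has norm at most $L$ and its second smallest eigenvalue is at least $\mu>0$. We give an algorithm that comes within $\epsilon$ of the height of every path of length at most $\ell$ after $O\big(\kappa^2(\ell\sqrt{\mu/\epsilon}+\log 2\kappa)\big)$ evaluations of the function and its gradient, where $\kappa=L/\mu$. This bound does not involve the dimension or the number of critical points, and it is optimal for fixed $\kappa$. If the second eigenvalue is only known to be at least $-\delta$, an error of $\delta\ell^2/8+\epsilon$ is attainable with a number of evaluations polynomial in $L\ell^2/\epsilon$. When $\delta/L$ is small enough, replacing $1/8$ by a smaller constant requires exponentially many evaluations in $n$. The algorithm shortens a path in a level set of the function, lifted to hyperbolic space.

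## 1. Introduction

We first fix the problem.

**Definition 1.1.** (Mountain pass level) Let $K\subset\mathbb R^n$, $n\ge2$, be closed and convex with nonempty interior, and let $f$ be $\mathcal C^2$ near $K$. For distinct $a,b\in K$, let $\Gamma(a,b)$ be the set of continuous paths in $K$ from $a$ to $b$. The *height* of a path $p$ is $h(p)=\max f\circ p$, and its Euclidean length is $|p|$. For $\ell\ge|a-b|$, put
$$c=\inf_{p\in\Gamma(a,b)}h(p),\qquad c_\ell=\min\{h(p):p\in\Gamma(a,b),\ |p|\le\ell\}.$$
A path of height $c$ is an *optimal mountain pass*. An *evaluation* returns $f(x)$ and $\nabla f(x)$ at one point $x\in K$.

The level $c$ produces solutions of nonlinear differential equations [AR73, CM93]. In chemistry it is the energy barrier between two states, and the saddle point at this level is the bottleneck of the reaction. Three families of algorithms are relevant here.

### Path-based methods

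These move a discretized path downhill [CM93, ERV02, MM04]. The continuous string flow converges to a minimum energy path when there are finitely many critical points, all minima or saddle points of index one [CKV11]. The discrete string method is known to converge from a nearby initial path, up to a discretization error [VL18], and such errors are estimated in [LCO22]. These results do not bound the total work from a distant start. One obstacle is that the gradient flow can stretch a path exponentially fast.

### Quadratic model methods

These converge quickly near a nondegenerate saddle point; see [DS26] for a recent method. Eigenvector-following methods can cycle far from one [LO17]. In any case, the saddle point found need not lie at level $c$.

### Level set methods

These follow two components of a level set of $f$ [LP11]; the bisection method of [BT07] also avoids moving a whole path. Brereton and Pang [BP12] showed that, for a quadratic of Morse index one, the squared distance between the components along a fixed direction of negative curvature is convex. They called this distance the *parallel distance*, and asked two things of an algorithm:

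- **(P1)** fast convergence near a nondegenerate saddle point of index one;
- **(P2)** global convergence to a saddle point of mountain pass type.

In their experiment, the algorithm approaches a saddle point that is not the bottleneck, and they suggest that the optimal mountain pass may be hard for every method. This leads to a third requirement:

- **(P3)** convergence to the optimal level $c$, at a cost that does not grow with the dimension.

We determine, in terms of the Hessian, how far (P3) can be achieved. Let $\lambda_1\le\lambda_2\le\cdots$ denote the eigenvalues of a symmetric matrix.

**Definition 1.2.** (Second eigenvalue bound) For $\mu\in\mathbb R$ and $L>0$, we write $f\in\mathcal F(\mu,L)$ if $\|\nabla^2f(x)\|\le L$ and $\lambda_2(\nabla^2f(x))\ge\mu$ for all $x\in K$.

The condition $\lambda_2\ge0$ says exactly that every quadratic model of $f$ has convex squared parallel distances (Proposition 2.1). The direction of negative curvature is unknown and may change from point to point, and $f$ may have any number of wells. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

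**Theorem 1.3.** (Finding the optimal mountain pass) *Let $f\in\mathcal F(\mu,L)$ with $\mu>0$, and let $\kappa=L/\mu$. Given $K,a,b,\mu,L$, Algorithm 3.2 produces polygonal paths $p_k\in\Gamma(a,b)$ and levels $u_k\ge h(p_k)$ with $u_k\searrow c$.*

1. *For every $\ell\ge|a-b|$ and $\epsilon>0$, it reaches $u_k\le c_\ell+\epsilon$ after at most*
$$C\kappa^2\Big(\ell\sqrt{\mu/\epsilon}+\log2\kappa\Big)$$
*evaluations.*
2. *Suppose also that $K=\mathbb R^n$, that $f$ is coercive, that $c>\max\{f(a),f(b)\}$, and that the critical points at level $c$ are nondegenerate. Then, as $\epsilon\to0$, it reaches $u_k\le c+\epsilon$ and identifies a point within $O(\sqrt\epsilon)$ of a critical point at level $c$ after $O(\log(1/\epsilon))$ evaluations. Here the constants depend on the instance.*

Thus one algorithm satisfies (P3), and also satisfies (P1) and (P2) with a linear rate when the hypotheses of (2) hold and the critical point at level $c$ is unique. For fixed $\kappa$, the bound in (1) is optimal (Proposition 4.2): finding the best path has the same worst-case cost as measuring the height of a known one. The length $\ell$ cannot be replaced by the diameter of $K$ (Theorem 4.3).

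For a general function, the second eigenvalue determines the attainable error.

**Theorem 1.4.** (Threshold of approximation) *Let $0\le\delta\le L$.*

1. *Given $\ell\ge|a-b|$ and $0<\epsilon\le L\ell^2$, one can compute, for every $f\in\mathcal F(-\delta,L)$, a path $p$ and a number $u$ with*
$$c\le h(p)\le u\le c_\ell+\frac{\delta\ell^2}8+\epsilon,$$
*using at most $C(L\ell^2/\epsilon)^2\log(2L\ell^2/\epsilon)$ evaluations.*
2. *Let $\delta>0$, $\ell>0$, $0<\theta<1/8$ and $K=\mathbb R^n$. There are $a,b$ with the following property. A randomized algorithm that, for every $f\in\mathcal F(-\delta,L)$, returns with probability at least $2/3$ a number $u$ with*
$$c\le u<c_\ell+\frac{1-8\theta}{(1+\sqrt{\delta/L})^2}\cdot\frac{\delta\ell^2}8$$
*needs at least $\frac13e^{(n-1)\theta^2/2}$ evaluations in the worst case.*

To our knowledge, Theorems 1.3(1) and 1.4(1) are the first polynomial, dimension-free bounds for the globally optimal mountain pass that assume only bounds on the eigenvalues of the Hessian.

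The components of a level set need not be convex, even near a nondegenerate saddle point [BP12, Section 2]. We replace convexity by negative curvature of the following set.

**Definition 1.5.** (Lifted level set) Multiply $f$ by $2/\mu$, so that $\mu=2$. Let $\mathbb H=\mathbb R^n\times(0,\infty)$ carry the hyperbolic metric $ds^2=(|dx|^2+dy^2)/y^2$. Put
$$F(x,y)=f(x)+y^2,\qquad E_u=\{(x,y)\in\mathbb H:\ x\in K,\ F(x,y)\le u\}.$$

The components of $E_u$ are CAT($-1$) spaces. Hence a path that cannot be shortened locally is close to the globally shortest path. The algorithm alternates local shortening with lowering $u$, and its total work is controlled by the length of a single geodesic at the final level.

Several ingredients are borrowed. The curvature criterion is due to Alexander, Berg and Bishop [ABB93]. Euclidean domains with at most one negative principal curvature, and the Morse theory of such domains, are treated in [Gro91] and under the name *two-convex sets* in [AKP19]. Local shortening goes back to Birkhoff and to Dehn's algorithm. Hayashi [Hay17] used it to compute geodesics in CAT(0) spaces, given an oracle for short geodesics. Our rule for lowering the level is modeled on the method of centers [Ren88], and the lower bounds use the hiding argument of [NY83].

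### 1.1. Outline of paper

Section 2 establishes the geometry of $E_u$. Section 3 describes the algorithm and proves Theorems 1.3 and 1.4(1). It also treats functions that satisfy the eigenvalue bound only below a given level. Section 4 proves the lower bounds.

## 2. Basic properties of the lifted level sets

If a quadratic has Hessian $H$ and $v^THv<0$, then its squared parallel distance in the direction $v$ is the positive part of a quadratic whose Hessian is a positive multiple of $Hvv^TH-(v^THv)H$ [BP12, Proposition 2.1 and its proof].

**Proposition 2.1.** (Relation to the parallel distance) *A symmetric matrix $H$ has $\lambda_2(H)\ge0$ if and only if $Hvv^TH-(v^THv)H\succeq0$ whenever $v^THv<0$.*

*Proof.* Let $v^THv<0$, and write $\xi=\xi'+tv$ with $v^TH\xi'=0$. The quadratic form in question takes the value $|v^THv|\,\xi'^TH\xi'$ at $\xi$. By the law of inertia, it is nonnegative exactly when $H$ has only one negative eigenvalue. If there is no such $v$, both conditions hold. ∎

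**Example 2.2.** (Functions in the class) Let $K$ be compact. Let $f_1,f_2$ be $\mathcal C^2$ with Hessians at least $\mu I$. The following functions lie in $\mathcal F(\mu,L)$ for some $L$, because each Hessian differs by a rank one matrix from a matrix that is at least $\mu I$.

1. The energy $-\log(e^{-f_1}+e^{-f_2})$ of a mixture.
2. The two-state surface $\frac12(f_1+f_2)-\big(\frac14(f_1-f_2)^2+s^2\big)^{1/2}$, with constant coupling $s\neq0$.
3. The function $f_1+\psi\circ g$, where $g$ is convex, $\psi$ is nondecreasing, and both are $\mathcal C^2$.

We work in a setting slightly more general than that of Theorem 1.3, which is the case $\bar u=\infty$ below.

**Assumption 2.3.** (Normalized $f$) Let $\kappa\ge1$, $\bar u\in(-\infty,\infty]$, and $X_u=\{x\in K:f(x)<u\}$. We assume $\|\nabla^2f\|\le2\kappa$ on $K$ and $\lambda_2(\nabla^2f)\ge2$ on $X_{\bar u}$. All levels $u$ are finite and at most $\bar u$.

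Let $\rho$ be the distance in $\mathbb H$, and let $\operatorname{len}$ denote hyperbolic length. We call $x$ the *projection* of $(x,y)$. Let $P=(x,y)$ and $P'=(x',y')$. The function $\log y$ is $1$-Lipschitz, and consequently
$$\rho(P,P')\le t\le1\quad\Longrightarrow\quad|x-x'|\le(e^t-1)y\le2ty.\tag{2.1}$$
The geodesic segment of $\mathbb H$ from $P$ to $P'$ consists of the points
$$x_t=(1-t)x+tx',\qquad y_t^2=(1-t)y^2+ty'^2+t(1-t)|x-x'|^2,\qquad 0\le t\le1.\tag{2.2}$$
Since $f+\kappa|\cdot|^2$ is convex on $K$ and $(\kappa+1)/4\le\kappa/2$, for $x,x'\in K$ we get
$$F(x_t,y_t)\le\max\{F(P),F(P')\}+\tfrac\kappa2|x-x'|^2.\tag{2.3}$$

The map $(x,t)\mapsto(x,t\sqrt{u-f(x)})$ is a locally bi-Lipschitz homeomorphism from $X_u\times(0,1]$ onto $E_u$. So the projection $E_u\to X_u$ is a homotopy equivalence, and $E_u$ is locally bi-Lipschitz equivalent to a convex set. Also, $E_u$ is closed in $\mathbb H$. The universal cover of each component, with its length metric, is therefore complete, locally compact and geodesic.

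For a path $\sigma$ in $E_u$, let $d_u[\sigma]$ be the distance between the ends of a lift of $\sigma$ to this cover. It is the least length of a path homotopic to $\sigma$ in $E_u$. Homotopies of paths always fix the endpoints.

**Lemma 2.4.** (Smoothing) *Let $Z\subset\operatorname{int}K$ be compact and let $\eta>0$. There are a bounded open convex set $U$ with $Z\subset U\subset K$ and a smooth Morse function $g:U\to\mathbb R$, tending to $+\infty$ at $\partial U$, such that $g\ge f$ and $\nabla^2g\succ\nabla^2f$ on $U$, and $g\le f+\eta$ on $Z$.*

*Proof.* Take an open polytope $U\supset Z$ whose closure lies in $\operatorname{int}K$. For a small $t>0$, approximate $f+\eta/2+t|x|^2$ in $\mathcal C^2(\bar U)$ by a smooth function. Add a small positive multiple of the sum of the reciprocals of the distances to the facet hyperplanes; this sum is convex. Finally, add a small linear function, chosen by Sard's theorem to make the result Morse. ∎

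**Proposition 2.5.** (No new loops) *Under Assumption 2.3, a loop in $X_u$ that is contractible in $X_{\bar u}$ is contractible in $X_u$.*

*Proof.* We may assume $u<\bar u$. After a slight homothety toward an interior point of $K$, the loop and a contracting disc lie in $\operatorname{int}K$. By Lemma 2.4 there are a function $g$ and regular values $u'<u<u''<\bar u$ such that the loop lies in $\{g\le u'\}$ and the disc lies in $\{g\le u''\}$. The critical points of $g$ in the latter set have index at most one. So $\{g\le u''\}$ is obtained from $\{g\le u'\}$, up to homotopy, by attaching cells of dimensions $0$ and $1$ [Mil63, §3]. Such attachments are injective on fundamental groups. Hence the loop contracts in $\{g\le u'\}\subset X_u$. ∎

Recall that a geodesic space is CAT($-1$) if its triangles are no fatter than the triangles with the same side lengths in the hyperbolic plane. We use the following known results.

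**Theorem 2.6.** (Tools from metric geometry)

- **(a)** [ABB93; BH99, II.4.1] *Let $E\subset\mathbb H$ be closed, and be the closure of an open set with smooth boundary. Sign the second fundamental form of $\partial E$ so that it is positive when $E$ is a ball. Suppose every 2-plane tangent to $\partial E$ contains a vector on which this form is positive. Then the universal cover of each component of $E$, with its length metric, is CAT($-1$).*
- **(b)** [BH99, II.3.9] *A complete geodesic space is CAT($-1$) if the six distances among any four of its points can be approximated arbitrarily well by those among four points of a CAT($-1$) space.*
- **(c)** [BH99, II.2.2] *In a CAT($-1$) space, the distance between two constant speed geodesics is a convex function of the parameter.*
- **(d)** [CDP90, Chapter 3; BH99, III.H.1.2 and III.H.1.7] *There are absolute constants $R\ge3$, $\alpha\ge1$ and $D_0$ such that the following holds for rectifiable paths in a CAT($-1$) space, where $d$ denotes the distance between the ends of a subpath. If $\operatorname{len}\le d+1$ for all subpaths of length at most $R-1$, then $\operatorname{len}\le\alpha(d+1)$ for all subpaths. If $\operatorname{len}\le2\alpha(d+1)$ for all subpaths, then the path is within Hausdorff distance $D_0$ of the geodesic joining its ends.*

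**Theorem 2.7.** (Negative curvature of level sets) *Under Assumption 2.3, the universal cover of each component of $E_u$ is CAT($-1$). If $\bar u=\infty$, the components themselves are CAT($-1$).*

*Proof.* Let $g$ be as in Lemma 2.4, and put $G(x,y)=g(x)+y^2$ and $E'=\{G\le u\}\subset E_u$. The set $E'$ is closed in $\mathbb H$, and its boundary is smooth because $\partial_yG=2y>0$. For a vector $(v,t)$ tangent to the boundary, the formula for a conformal change of metric gives
$$\operatorname{Hess}_{\mathbb H}G\big((v,t),(v,t)\big)=v^T\nabla^2g\,v+2t^2-\frac{\partial_yG}{y}(|v|^2+t^2)=v^T(\nabla^2g-2I)v.$$
This is a positive multiple of the second fundamental form. The map $(v,t)\mapsto v$ is injective on the tangent space. Moreover $\lambda_2(\nabla^2g(x))>2$, since $f(x)\le g(x)<u$. So Theorem 2.6(a) applies to $E'$.

Now take four points in the universal cover of a component of $E_u$. Join them by six geodesics, fill the four triangles with discs, and map this tetrahedral surface to $E_u$. Multiply $y$ by a factor slightly less than $1$, and then move $x$ by a much smaller homothety toward an interior point of $K$. This deformation stays in $E_u$ and changes lengths and distances as little as we wish. It ends in the set where $x\in\operatorname{int}K$ and $F<u$. By Lemma 2.4, the deformed surface lies in some $E'$, and it lifts to the universal cover of a component of $E'$.

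In that cover, the six distances are at most the lengths of the six deformed edges. They are at least the corresponding distances in the cover of $E_u$, because the inclusion lifts to a $1$-Lipschitz map. So Theorem 2.6(b) gives the first claim. If $\bar u=\infty$, then $X_{\bar u}=K$ is contractible, and the second claim follows from Proposition 2.5. ∎

## 3. Framework for an optimal mountain pass algorithm

Assumption 2.3 remains in force. With $R$ as in Theorem 2.6(d), define
$$m=\max\{f(a),f(b)\},\qquad N=\lceil1200R^3\kappa\rceil,\qquad r=\frac RN,\qquad e^{-2\tau}=1-100\kappa r^2 .$$
Then $r\le1/(100\kappa)$ and $\tau\le100\kappa r^2$, so that
$$3R\tau\le\frac1{4N}.\tag{3.1}$$

A *string at level $u$* is a path in $E_u$ from $A_u=(a,\sqrt{u-m})$ to $B_u=(b,\sqrt{u-m})$ made of finitely many geodesic segments of $\mathbb H$, called its *edges*. By (2.2), its projection is a polygonal path of height less than $u$. If a string is parametrized by hyperbolic arc length on $[0,T]$, its *windows* are its restrictions to $[j,j+R]\cap[0,T]$ for integers $0\le j<T$.

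**Algorithm 3.1.** (Subroutines) Each subroutine acts on a string at level $u$.

**(Sp)** (Split edges) Bisect edges longer than $r$ until none is left. Evaluate $f$ and $\nabla f$ at the projection of every vertex where they are not yet known.

**(Sh)** (Shorten a window) Let $\sigma:[0,1]\to E_u$ be a window of length $s$, parametrized at constant speed.

- (a) For $0\le i\le N$, let $P_i=(x_i,y_i)=\sigma(i/N)$. Let $v_i$ be the projection of a vertex within distance $r$ of $P_i$, and put
$$q_i(x)=f(v_i)+\nabla f(v_i)^T(x-v_i)+|x-v_i|^2,$$
$$S_i=\{Q=(x,y):\ x\in K,\ \rho(Q,P_i)\le r,\ q_i(x)+y^2\le u+32\kappa r^2y_i^2\}.$$
- (b) Find $Q_i\in S_i$, with $Q_0=P_0$ and $Q_N=P_N$, that minimize $\sum_i\rho(Q_{i-1},Q_i)$ to within $1/(2N)$.
- (c) If this sum exceeds $s-1/(2N)$, the subroutine *fails* and changes nothing. Otherwise it *succeeds*: multiply the last coordinate of each $Q_i$ by $e^{-\tau}$ to get $Q_i'$, and replace $\sigma$ by the geodesic polygon $P_0,Q_0',\dots,Q_N',P_N$.

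**($u\!\downarrow$)** (Lower the level) Let $\Delta$ be one quarter of the minimum of $y^2$ on the string. Replace $u$ by $u-\Delta$, and every point $(x,y)$ of the string by $(x,\sqrt{y^2-\Delta})$.

By (2.2), subroutine ($u\!\downarrow$) takes edges to edges and strings to strings. Only (Sp) evaluates $f$. The problem in (Sh)(b) is geodesically convex, because $q_i(x)+y^2$ is affine in $t$ along (2.2) and $\rho$ is jointly convex.

**Algorithm 3.2.** (Optimal mountain pass algorithm) Start with a string $\gamma_0$ at level $u_0$, whose projection is $p_0$. Let $k=0$.

1. Run (Sp).
2. Run (Sh) on the windows in turn. As soon as it succeeds, return to step 1.
3. If it fails on every window, call the string *taut*. Run ($u\!\downarrow$), increase $k$, and record the level $u_k$ and the projected path $p_k$. Return to step 1.

When $\bar u=\infty$ we use the *standard start*. It has $u_0=m+\kappa|a-b|^2$ and vertices $A_{u_0},(a,y_0),(b,y_0),B_{u_0}$, where $y_0^2=\kappa|a-b|^2/2$. This is a string by (2.3), and its length is at most $\log2+\sqrt2<3$.

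**Lemma 3.3.** (Effect of shortening)

1. *If (Sh) succeeds, the new piece lies in $E_u$, is homotopic to $\sigma$ in $E_u$, and has length at most $s-1/(4N)$.*
2. *If (Sh) fails, then $s\le d_u[\sigma]+1$.*

*Proof.* Suppose $x\in K$ and $\rho((x,y),P_i)\le r$. By (2.1), $|x-v_i|\le4ry_i$. Hence
$$|f(x)-q_i(x)|\le(\kappa+1)|x-v_i|^2\le32\kappa r^2y_i^2,$$
and so
$$\{Q\in E_u:\rho(Q,P_i)\le r\}\subset S_i\subset\{F\le u+64\kappa r^2y_i^2\}.\tag{3.2}$$

(1) The last coordinate $y$ of $Q_i$ satisfies $y^2\ge e^{-2r}y_i^2\ge0.98y_i^2$. Therefore
$$F(Q_i')=F(Q_i)-100\kappa r^2y^2\le u-34\kappa r^2y_i^2 .$$
Since $\rho(P_{i-1},P_i)\le r$, formula (2.1) shows that the projections of $Q_{i-1}$ and $Q_i$ are at most $6r\min\{y_{i-1},y_i\}$ apart. The last term in (2.3) is then at most $18\kappa r^2\min\{y_{i-1},y_i\}^2$, so the edge from $Q'_{i-1}$ to $Q'_i$ lies in $E_u$. The two end edges lie vertically below $P_0$ and $P_N$, so they lie in $E_u$ too.

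The map $(x,y)\mapsto(x,e^{-\tau}y)$ is $e^\tau$-Lipschitz. By (3.1), the new length is at most
$$2\tau+e^\tau\Big(s-\frac1{2N}\Big)\le s-\frac1{2N}+3R\tau\le s-\frac1{4N}.$$

For the homotopy, let $Z_i$ be the projection of $\sigma([\frac{i-1}N,\frac iN])\cup\{Q'_{i-1},Q'_i\}$. On $Z_i$ we have $|x-x_i|\le4ry_i$ and $f\le u-e^{-4r-2\tau}y_i^2\le u-y_i^2/2$. Since $f+\kappa|\cdot-x_i|^2$ is convex,
$$f\le u-y_i^2/2+16\kappa r^2y_i^2<u\quad\text{on the convex hull of }Z_i.$$
So the straight line homotopy between the old and new projections stays in $X_u$. The projection $E_u\to X_u$ is a homotopy equivalence, which gives the claim.

(2) Suppose $d:=d_u[\sigma]\le s-1$. Lift $\sigma$ to a path $\tilde\sigma$ in the universal cover, and let $\zeta$ be the geodesic joining its ends, parametrized on $[0,1]$. The distance from $\tilde\sigma(t)$ to $\zeta(t)$ is at most $\min\{t,1-t\}(s+d)\le R$.

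Let $\tilde Q_i$ be the point a fraction $1/N$ of the way from $\tilde\sigma(i/N)$ to $\zeta(i/N)$. It is within $r$ of $\tilde\sigma(i/N)$, so its image in $E_u$ lies in $S_i$ by (3.2). By Theorems 2.7 and 2.6(c), consecutive points $\tilde Q_i$ are at distance at most
$$\Big(1-\frac1N\Big)\frac sN+\frac1N\cdot\frac dN\le\frac1N\Big(s-\frac1N\Big).$$
The map from the cover to $\mathbb H$ does not increase distances. So the minimum in (Sh)(b) is at most $s-1/N$, and (Sh) succeeds. ∎

For $u>m$, let $\Lambda(u)\in(0,\infty]$ be the infimum of the lengths of paths in $E_u$ from $A_u$ to $B_u$ whose projections are homotopic to $p_0$ in $X_{\bar u}$. By Proposition 2.5, all such paths are homotopic in $E_u$. By Lemma 3.3(1), every string $\gamma$ at level $u$ that occurs in the algorithm is one of them. Hence $d_u[\gamma]=\Lambda(u)$.

For $u'=u-\Delta<u$, consider the map
$$\Phi:E_{u'}\to E_u,\qquad\Phi(x,y')=(x,y),\qquad y^2=y'^2+\Delta .$$
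Put $w=1+\Delta/y'^2$. Since $y\,dy=y'dy'$, we have $ds'^2=(w|dx|^2+w^2dy^2)/y^2$, and so
$$\sqrt w\,ds\le ds'\le w\,ds.\tag{3.3}$$
In particular, $\Phi$ does not increase lengths, and $\Lambda$ is nonincreasing.

Lowering the level stretches the string. The next lemma, which is the main step, bounds this stretching by the increase of $\Lambda$.

**Lemma 3.4.** (Effect of lowering) *Let $\gamma$ be a taut string at level $u$, and let ($u\!\downarrow$) take it to $\gamma'$ at level $u'$.*

1. *If $\Lambda(u')\ge1$, then $1+\operatorname{len}\gamma'-\operatorname{len}\gamma\le C\big(\Lambda(u')-\Lambda(u)\big)$.*
2. *If $\Lambda(u')<1$, then $\operatorname{len}\gamma'\le C$ and $\frac14|a-b|^2\le u'-m\le(1-\frac1C)(u-m)$.*

*Proof.* Every subpath of $\gamma$ of length at most $R-1$ lies in a window. By Lemma 3.3(2) and the triangle inequality, its length is at most its $d_u$ plus one. Theorem 2.6(d) then gives $\operatorname{len}\sigma\le\alpha(d_u[\sigma]+1)$ for every subpath $\sigma$ of $\gamma$.

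The maximum of $\Delta/y'^2$ on $\gamma'$ is exactly $1/3$. By (3.3), every subpath $\sigma'$ of $\gamma'$ satisfies
$$\operatorname{len}\sigma'\le\tfrac43\operatorname{len}\Phi(\sigma')\le\tfrac43\alpha\big(d_u[\Phi(\sigma')]+1\big)\le2\alpha\big(d_{u'}[\sigma']+1\big).\tag{3.4}$$
Lift $\gamma'$ to the universal cover, and let $\zeta$ be the geodesic joining its ends. Its length is $\Lambda(u')$. By Theorem 2.6(d), its Hausdorff distance from the lift is at most $D_0$.

(1) Put
$$I=\int_{\gamma'}\frac\Delta{y'^2}\,ds',\qquad J=\int_\zeta\frac\Delta{y'^2}\,ds'.$$
By (3.3), $\operatorname{len}\gamma'-\operatorname{len}\gamma\le\int_{\gamma'}(1-1/w)\,ds'\le I$.

Since $\log y'$ is $1$-Lipschitz, the maximum of $\Delta/y'^2$ on $\zeta$ lies between $e^{-2D_0}/3$ and $e^{2D_0}/3$. Integrating over a unit arc of $\zeta$ that contains the maximum gives $J\ge1/C$.

Next, divide $\zeta$ into arcs with lengths between $1$ and $2$. By (3.4), the part of the lifted $\gamma'$ within distance $D_0$ of one such arc has length at most $2\alpha(2D_0+3)$. The values of $y'$ on this part and on the arc differ by a factor of at most $e^{D_0+2}$. These parts cover $\gamma'$, so $I\le CJ$.

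Finally, map $\zeta$ to $E_{u'}$ and apply $\Phi$. Since $\Delta/y'^2\le e^{2D_0}/3$ on $\zeta$, formula (3.3) gives
$$\Lambda(u)\le\int_\zeta\Big(1+\frac\Delta{y'^2}\Big)^{-1/2}ds'\le\Lambda(u')-\frac JC .$$
Thus $1+I\le CJ\le C(\Lambda(u')-\Lambda(u))$.

(2) By (3.4), $\operatorname{len}\gamma\le\operatorname{len}\gamma'\le4\alpha$. The string $\gamma$ starts at $y^2=u-m$, so $\Delta\ge\frac14e^{-8\alpha}(u-m)$. Also $\rho(A_{u'},B_{u'})<1$, so (2.1) gives $|a-b|\le2\sqrt{u'-m}$. ∎

### 3.1. Global convergence results

Put
$$\Lambda_0=\operatorname{len}\gamma_0+\log\Big(2+\frac{u_0-m}{|a-b|^2}\Big).$$

**Theorem 3.5.** (Cost in terms of hyperbolic length) *Under Assumption 2.3, let $m<u<u_0$ and $\Lambda(u)<\infty$. Algorithm 3.2 reaches a level at most $u$ after at most $C(\Lambda(u)+\Lambda_0)$ lowerings. Apart from those at the vertices of $\gamma_0$, it uses at most $C\kappa^2(\Lambda(u)+\Lambda_0)$ evaluations to do so.*

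*Proof.* Each success of (Sh) removes length at least $1/(4N)$, so the algorithm spends finitely many steps at each level.

Let $k$ satisfy $u_k>u$. Let $W$ be $\operatorname{len}\gamma_0$ plus the total length added by the first $k$ lowerings. At most $C\Lambda_0$ of these fall under Lemma 3.4(2), and each of those adds length at most $C$. For the others, we sum the inequality of Lemma 3.4(1) and use the monotonicity of $\Lambda$. This gives
$$k+W\le C(\Lambda(u_k)+\Lambda_0)\le C(\Lambda(u)+\Lambda_0).$$
So there is a last such $k$. We count the evaluations made at levels $u_0,\dots,u_k$, since the next lowering needs none.

The number $M$ of successes is at most $4NW$, and each creates at most $N+3$ vertices. To count bisections, consider the nonnegative quantity
$$\Pi=\sum_{\text{edges }e}\max\{\operatorname{len}e-r/2,\,0\}.$$
Initially $\Pi\le\operatorname{len}\gamma_0$. A bisection lowers $\Pi$ by $r/2$. A success raises it by at most $R$. A lowering lengthens every edge, so it raises $\Pi$ by at most the length it adds. Hence there are at most $(2/r)(W+RM)\le2N(W+M)$ bisections.

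Altogether at most $CN^2W$ vertices are created, and each needs at most one evaluation. ∎

Let $p$ be a rectifiable path homotopic to $p_0$ in $X_{\bar u}$, and suppose $u=h(p)+\epsilon<u_0$. Go vertically from $A_u$ to $y=\sqrt\epsilon$, follow $p$ at this value of $y$, and go vertically to $B_u$. This path lies in $E_u$. Using $|a-b|\le|p|$ and $\log t\le t$, we obtain
$$\Lambda(u)\le\frac{|p|}{\sqrt\epsilon}+\log\frac{u-m}\epsilon\le\frac{3|p|}{\sqrt\epsilon}+\Lambda_0.\tag{3.5}$$

*Proof of Theorem 1.3(1).* Apply the algorithm to $2f/\mu$ with the standard start, for which $\Lambda_0\le C\log2\kappa$. All paths in $\Gamma(a,b)$ are homotopic in $K$. If the target level is at least $u_0$, there is nothing to prove. Otherwise apply Theorem 3.5 and (3.5) to a path attaining $c_\ell$, with $\epsilon$ replaced by $2\epsilon/\mu$. Polygonal approximation gives $c_\ell\to c$ as $\ell\to\infty$, so $u_k\searrow c$. ∎

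*Proof of Theorem 1.4(1).* Let $o=(a+b)/2$ and $\mu=4\epsilon/\ell^2$, and put
$$\tilde f=f+\tfrac12(\delta+\mu)|\cdot-o|^2\in\mathcal F(\mu,2L+\mu).$$
A path of length at most $\ell$ stays within $\ell/2$ of $o$. So the value of $c_\ell$ for $\tilde f$ is at most $c_\ell+\delta\ell^2/8+\epsilon/2$. Apply Theorem 1.3(1) to $\tilde f$ with accuracy $\epsilon/2$ and $\kappa=1+L\ell^2/(2\epsilon)$, and stop when the number of evaluations or lowerings would exceed its bound. Since $f\le\tilde f$, the last recorded level also bounds the height of the last recorded path for $f$. ∎

An energy surface may have several unstable directions at high energy and only one along a reaction channel. The algorithm then finds the best path in that channel.

**Corollary 3.6.** (Optimality in a channel) *Suppose $\|\nabla^2f\|\le L$ on $K$, and $\lambda_2(\nabla^2f)\ge\mu>0$ on $X_{\bar u}$ for some finite $\bar u$. Let a polygonal path $p_0\in\Gamma(a,b)$ and a bound $h(p_0)\le h_0<\bar u$ be given. Then Algorithm 3.2 can be started so that, for every rectifiable path $p$ homotopic to $p_0$ in $X_{\bar u}$ and every $\epsilon>0$, it reaches a level at most $h(p)+\epsilon$ after at most*
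$$C\kappa^2|p|\sqrt{\mu/\epsilon}+T_0$$
*evaluations. Here $\kappa=L/\mu$, and $T_0$ depends only on $\kappa$ and the initial string.*

*Proof.* Normalize $f$, and take $u_0=\bar u$ and $y_0^2=(\bar u-h_0)/2$. Subdivide $p_0$ into segments of length at most $y_0/\sqrt\kappa$. Lift the vertices to $y=y_0$, and join the ends vertically to $A_{u_0}$ and $B_{u_0}$. By (2.3) this gives a string. Now use Theorem 3.5 and (3.5). ∎

### 3.2. Fast local convergence

*Proof of Theorem 1.3(2).* Normalize $f$ as before. We first construct a good optimal path.

For $u>c$, the component of $\{f\le u\}$ containing $a$ is compact and contains $b$. These components are nested, so $a$ and $b$ lie in one component of $\{f\le c\}$.

The critical points at level $c$ are finite in number. Each is either a local minimizer, isolated in $\{f\le c\}$, or a saddle point of index one. By the Morse lemma, $\{f<c\}$ has two local components at such a saddle point, and the line along the negative eigenvector passes from one to the other. At a regular point of level $c$ it has one local component. So the closures of the components of $\{f<c\}$ form a locally finite family. They cover $\{f\le c\}$ apart from isolated points, and they meet one another only at the saddle points.

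It follows that there is a polygonal path $p\in\Gamma(a,b)$ on which $f<c$, except at finitely many saddle points that it crosses along the negative eigenvector. Parametrize it by arc length, and let $Z$ be the nonempty set of crossing times. For some $\beta>0$,
$$f(p(t))\le c-\beta^2\operatorname{dist}(t,Z)^2 .$$
Put $y(t)^2=\epsilon+\beta^2\operatorname{dist}(t,Z)^2$. The path $(p(t),y(t))$ lies in $E_{c+\epsilon}$, and its length is at most $\sqrt{1+\beta^2}\int dt/y(t)=O(\log(1/\epsilon))$. Since $c>m$, vertical segments of bounded length join its ends to $A_{c+\epsilon}$ and $B_{c+\epsilon}$. Theorem 3.5 now gives the number of evaluations.

To locate a critical point, consider the last taut string before the level falls to $c+\epsilon$ or below. Write its level as $c+e$. It contains a point with $f\ge c$, so $\Delta\le e/4$ and $e\le4\epsilon/3$. Put $\phi=f-|\nabla f|^2/(4\kappa)$, and let $\hat x$ maximize $\phi$ among the projections of its vertices.

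The gradient step $x\mapsto x^+=x-\nabla f(x)/(2\kappa)$ satisfies $f(x^+)\le\phi(x)$, and $f\le f(x)$ on the segment $[x,x^+]$. Apply it to the projected string and attach the segments $[a,a^+]$ and $[b^+,b]$. The result is in $\Gamma(a,b)$. Since $c>m$, the string has a point $(x,y)$ with $\phi(x)\ge c$.

At this point, $y^2\le e$ and $|\nabla f(x)|^2\le4\kappa e$. Some vertex has its projection within $2ry\le\sqrt e/\kappa$ of $x$. On the segment between them, $|\nabla\phi|\le2|\nabla f|\le8\sqrt{\kappa e}$. So $\phi(\hat x)\ge c-8e$. Together with $f(\hat x)\le c+e$, this gives
$$|f(\hat x)-c|\le8e,\qquad|\nabla f(\hat x)|^2\le36\kappa e .$$
By coercivity and nondegeneracy, $\hat x$ is within $O(\sqrt\epsilon)$ of a critical point at level $c$. ∎

## 4. Sharpness of the bounds

In this section an algorithm need only estimate the level. It may be randomized, and an evaluation may return all available derivatives of $f$. On every function of the class considered, it must use at most $T$ evaluations and give an acceptable answer with probability at least $2/3$.

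**Lemma 4.1.** (Hidden perturbations) *Let $f_0$ be a member of the class, and let $f_*$ be a random member such that no answer is acceptable for both. Suppose each fixed $x\in K$ lies in the support of $f_*-f_0$ with probability at most $\pi$. Then $T\ge1/(3\pi)$.*

*Proof.* Run the algorithm on $f_0$, independently of $f_*$. With probability at least $2/3-T\pi$, its answer is acceptable and no evaluation point lies in the support. In that event the run on $f_*$ is identical, and its answer is not acceptable. So $2/3-T\pi\le1/3$. ∎

**Proposition 4.2.** (Optimality for fixed $\kappa$) *Let $0<\mu\le L$, $K=\mathbb R^n$ and $|a-b|=\ell$. Returning a number in $[c,c_\ell+\epsilon]$ for all $f\in\mathcal F(\mu,L)$ requires $T\ge\frac1C\ell\sqrt{L/\epsilon}-1$.*

*Proof.* Take $a=0$, $b=\ell e_1$ and $f_0=\frac\mu2(x_2^2+\dots+x_n^2)$, so that $c=c_\ell=0$. The interval $(0,\ell)$ contains the disjoint supports of $\lfloor\ell\sqrt{L/\epsilon}/C\rfloor$ smooth bumps $\psi$ with maximum $2\epsilon$ and $|\psi''|\le L$. Each function $f_0+\psi(x_1)$ lies in $\mathcal F(\mu,L)$ and has $c=2\epsilon$. Choose one uniformly and apply Lemma 4.1. ∎

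*Proof of Theorem 1.4(2).* Write $x=(t,\xi)\in\mathbb R\times\mathbb R^{n-1}$, and put
$$D=\frac\ell{2(1+\sqrt{\delta/L})},\qquad s=D\sqrt{\delta/L},\qquad a=(-s,0),\qquad b=(s,0).$$
The function $f_0=-Lt^2/2$ has $c=0$, so its acceptable answers are nonnegative.

Let $\chi$ vanish on $(-\infty,0]$ and be $\mathcal C^2$, with $\chi''(z)=\min\{1,z/(\theta D)\}$ for $z\ge0$. For a uniformly random unit vector $e\in\mathbb R^{n-1}$, put
$$w(\xi)=e^T\xi-\theta\sqrt{D^2+|\xi|^2},\qquad f_*=f_0-\frac\delta{(1+\theta)^2}\,\chi(w(\xi)).$$
We have $|\nabla w|\le1+\theta$, $0\le\chi'(w)\le|\xi|$ and $0\preceq-\nabla^2w\preceq\theta(D^2+|\xi|^2)^{-1/2}I$. So the Hessian of $f_*$ in $\xi$ has its eigenvalues in $[-\delta,\delta]$, and $f_*\in\mathcal F(-\delta,L)$.

The polygon $a,(-s,De),(s,De),b$ has length $\ell$. On its first and last edges, $f_*\le-Ls^2/2=-\delta D^2/2$. On its middle edge,
$$\chi(w)\ge\tfrac12(w-\theta D)^2\ge\tfrac12D^2(1-3\theta)^2.$$
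Since $(1-3\theta)^2/(1+\theta)^2\ge1-8\theta$, the function $f_*$ has $c_\ell\le-(1-8\theta)\delta D^2/2$. Its acceptable answers are therefore negative.

A point in the support of $f_*-f_0$ satisfies $e^T\xi>\theta|\xi|$. For fixed $\xi$, this has probability at most $e^{-(n-1)\theta^2/2}$ by the spherical cap estimate [Bal97, Lemma 2.2]. Lemma 4.1 completes the proof. ∎

In convex minimization, the diameter of the domain controls the cost. For mountain passes it does not, even within our class.

**Theorem 4.3.** (Length cannot be replaced by diameter) *For every large integer $k$, there are a polytope $K\subset\mathbb R^n$, with $n\le Ck^3$ and $\operatorname{diam}K\le C\sqrt k$, and points $a,b\in K$ with the following property. Returning a number in $[c,c+\frac1{20}]$ for all $f\in\mathcal F(k^{-2},Ck^2\log k)$ requires $T\ge(2^k-1)/3$.*

*Proof.* Let $M=2^k$. We construct a valley that passes near $M+1$ vertices of $K$ in order, and then hide an obstacle in it.

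**Step 1: The polytope.** Use one coordinate for each dyadic subinterval of $\{0,\dots,2M-1\}$. For $0\le i\le M$, let $\hat z_i$ be the indicator vector of the intervals containing $i$. For $1\le j\le M$, let $\hat w_j$ be the indicator vector of at most $k+1$ disjoint dyadic intervals with union $\{0,\dots,j-1\}$. These vectors have squared norm at most $k+2$. The product $\hat w_j^T\hat z_i$ is $1$ if $i<j$ and $0$ otherwise.

By the Johnson–Lindenstrauss lemma [JL84], there is a linear map into dimension $O(k^3)$ that preserves the squared norms of all $\hat z_i$, $\hat w_j$ and $\hat z_i\pm\hat w_j$ up to a relative error $1/(100(k+2))$. The images $z_i,w_j$ have norm $O(\sqrt k)$, and the products above change by at most $0.01$.

Let $K$ be the convex hull of the $z_i$, and let $a=z_0$ and $b=z_M$. At the end we restrict to the affine hull of $K$, which preserves the class $\mathcal F$ by eigenvalue interlacing. For a convex combination $x=\sum t_iz_i$, put $Y_j=\sum_{i<j}t_i$ and $Y_j'=\sum_{i>j}t_i=1-Y_{j+1}$. Then
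$$|w_j^Tx-Y_j|\le0.01.\tag{4.1}$$

**Step 2: The valley.** Let $\nu(j)$ be the exponent of $2$ in $j$. Let $\omega=k^{10}$ and $\beta=C_1k\log k$, with $C_1$ a large absolute constant. For $1\le j<M$, put
$$U_j=\sum_{i=1}^je^{\beta w_i^Tx},\qquad V_j=\sum_{i=j+1}^Me^{\beta(1-w_i^Tx)},\qquad g=\frac1\beta\log\sum_{j=1}^{M-1}\omega^{\nu(j)}\frac{U_jV_j}{U_j+V_j}.$$
Let $f_0=g+k^{-2}|x|^2$. Replacing each sum by its largest term, each fraction by $\min\{U_j,V_j\}$, and each weight by $1$ changes $g$ by $O(k\log\omega/\beta)$. So by (4.1), for large $C_1$ and $k$,
$$\big|f_0(x)-\max_j\min\{Y_j,Y_j'\}\big|\le0.03\quad\text{on }K.\tag{4.2}$$
The maximum in (4.2) vanishes on the polygon $z_0,z_1,\dots,z_M$. Thus $f_0$ has $c\le0.03$.

**Step 3: The Hessian.** The functions $\beta^{-1}\log U_j$ and $\beta^{-1}\log V_j$ are convex, with gradients of norm $O(\sqrt k)$ and Hessians of norm $O(\beta k)$. Let $d_j$ be the difference of their gradients. Let $\pi_j$ be the $j$th term of the sum in $g$, divided by the whole sum. Differentiating twice gives $\|\nabla^2g\|=O(\beta k)$ and, after dropping positive semidefinite terms,
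$$\nabla^2g\succeq-\beta\sum_j\pi_j\frac{U_jV_j}{(U_j+V_j)^2}\,d_jd_j^T.\tag{4.3}$$
We claim that at each $x$, all but one of the terms in (4.3) are negligible.

Let $s^*=\max_j\min\{U_j,V_j\}$. Since $U_j$ increases and $V_j$ decreases with $j$, we have $\max\{U_j,V_j\}\ge s^*$ for every $j$. For the same reason,
$$\mathcal I=\{j:\min\{U_j,V_j\}\ge\omega^{-1/2}s^*\}$$
is a nonempty interval of integers. For $j\notin\mathcal I$, the fraction in (4.3) is at most $\omega^{-1/2}$.

Let $j_0$ maximize $\nu$ on $\mathcal I$. Then $\mathcal I$ lies strictly between $j_0-2^{\nu(j_0)}$ and $j_0+2^{\nu(j_0)}$. So $j_0$ is the only maximizer, and at most $2^i$ indices $j\in\mathcal I$ have $\nu(j)=\nu(j_0)-i$. Each of them has $\pi_j\le\pi_j/\pi_{j_0}\le2\omega^{1/2-i}$. Therefore
$$\sum_{j\ne j_0}\pi_j\frac{U_jV_j}{(U_j+V_j)^2}\le\omega^{-1/2}+2\omega^{1/2}\sum_{i\ge1}(2/\omega)^i\le9\omega^{-1/2}.$$
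Restricting (4.3) to the vectors orthogonal to $d_{j_0}$ gives $\lambda_2(\nabla^2g)\ge-O(k^{-3}\log k)$. Hence $f_0\in\mathcal F(k^{-2},Ck^2\log k)$ for large $k$.

**Step 4: The obstacle.** For $1\le j<M$, put
$$f_j=f_0+100\max\{(w_{j+1}-w_j)^Tx-0.55,\ 0\}^3 .$$
The added term is convex, with Hessian of norm $O(k)$ on $K$. So $f_j$ lies in the same class after increasing $C$. By (4.1), $(w_{j+1}-w_j)^Tx$ is within $0.02$ of $t_j$. A point of $K$ in the support of $f_j-f_0$ therefore has $t_j\ge0.53$, which can hold for only one $j$.

Every path from $a$ to $b$ has a point where $(w_j+w_{j+1})^Tx=1$, and there $|Y_j-Y_j'|\le0.02$. If $f_0\ge0.1$ at this point, then $f_j\ge0.1$. Otherwise (4.2) gives $\min\{Y_j,Y_j'\}\le0.13$, so $t_j\ge0.72$ and $f_j\ge-0.03+100(0.15)^3>0.1$. Thus $f_j$ has $c\ge0.1$, while acceptable answers for $f_0$ are at most $0.08$. Apply Lemma 4.1 with $j$ uniformly random. ∎

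## 5. Conclusion

For the optimal mountain pass, the second eigenvalue of the Hessian plays the role that the first plays in minimization. With a bounded Hessian and $\lambda_2\ge\mu>0$, Algorithm 3.2 satisfies (P3) at a cost that is optimal for fixed $\kappa$, and it converges linearly under the hypotheses of Theorem 1.3(2). With $\lambda_2\ge-\delta$, the error $\delta\ell^2/8$ separates dimension-free cost from exponential cost as $\delta/L\to0$.

Our bounds count evaluations only, and the absolute constants are far too large for practical use. We do not know the best power of $\kappa$ in Theorem 1.3, or of $L\ell^2/\epsilon$ in Theorem 1.4. The algorithm also stores a whole path. Whether a method that keeps only two points, as in [LP11, BP12], can achieve similar bounds remains open.
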